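\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bp}{\mathbb{P}}
\newcommand{\bq}{\mathbb{Q}}
\newcommand{\EQ}{\mathbb{E}^{\mathbb{Q}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\BF}{\mathcal{F}}
\newcommand{\dates}{\mathcal{T}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\pr}{\vartheta}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ep}{\varepsilon}
\newcommand{\tr}{\intercal}
\newcommand{\tY}{\widetilde{Y}}
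\newcommand{\oV}{\overline{V}}
\newcommand{\oF}{\overline{F}}
\newcommand{\upsi}{\underline{\psi}}

\begin{document}

\title{Intractable claims that unfold over time:\\ universal portfolios and ruin probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study robust utility maximization with a claim that is revealed by an arbitrary c\`adl\`ag process. The dependence between this process and a complete Brownian market is unknown, except that the process cannot forecast market shocks. Suppose that the pricing kernel has finite entropy and that absolute risk aversion is at least $\alpha>0$. We construct one portfolio which, given an explicit amount of extra capital, does at least as well as the robust optimum for every claim and every such utility. It uses neither the law of the claim nor any observation of it. For a constant interest rate and Sharpe ratio $\theta$, the extra capital at horizon $T$ is $2\theta\sqrt{T/\pi}/\alpha$, and this is asymptotically the least possible, including the constant. We also determine the robust value up to the same amount of capital. We then turn to an insurer with compound Poisson claims who invests in a Black--Scholes market with zero interest. We find the exponential decay rate of her minimal worst-case ruin probability for light-tailed claims, and its exact asymptotics for a class of heavy-tailed claims. For Pareto and lognormal claims with tail $\oF$ and arrival rate $\lambda$, it is asymptotic to $2\lambda\theta^{-2}\oF(x)\log(1/\oF(x))$.
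\end{abstract}

\section{Introduction}

Most investors hold something that they cannot trade, such as future wages or a book of insurance policies. Classical portfolio theory handles such a claim by specifying its joint law with asset prices. That joint law is usually much harder to estimate than the law of the claim alone.

Hou and Xu \cite{HX16} call a claim \emph{intractable} when only its own distribution is known, and they solve a mean--variance problem against the worst dependence. Li, Xu and Zhou \cite{LXZ23} treat expected utility. They show that the worst claim is comonotonic with the investment payoff, and they describe the optimal quantile function by a variational inequality. Chen and Xu \cite{CX26} combine the worst and the best dependence. Related models for goal reaching and insurance design appear in \cite{CXZ22,FX26}.

In these works the claim is a single random variable, of which nothing is seen before maturity. Wages and insurance losses, however, arrive over time, and then the quantile method no longer applies. The investor can react to what she sees, so her payoff depends on the claim. Nature, for its part, cannot in general use the comonotonic coupling, because today's losses would then forecast tomorrow's stock returns. Models with an ambiguous instantaneous correlation, such as \cite{FPW16,BGZ22}, cover only some of the remaining possibilities. They miss, for example, a market crash that raises the frequency of insurance claims a year later. There is also a practical difficulty, already present in \cite{LXZ23}: the optimal portfolio depends on the whole distribution of the claim and on the whole utility function.

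In this paper the claim is revealed by an arbitrary c\`adl\`ag process, and nature may choose any dependence under which that process does not forecast market shocks. The market is that of \cite{LXZ23}, with a pricing kernel of finite entropy. Absolute risk aversion is bounded below by some $\alpha>0$. We ask how much the investor gains from knowing the law of the claim, watching it unfold, and even being told the dependence that nature has chosen.

Our main result is that a fixed amount of cash replaces all this information. Let $\Gamma$ be the expected largest lead of one copy of the logarithmic pricing density over an independent copy, both taken under the pricing measure. We exhibit one lookback option, with price $\Gamma/\alpha$, such that holding this option together with the endowment in bonds is at least as good as the robust optimum, for every claim and every utility in the class (Theorem \ref{universal}). With constant coefficients and Sharpe ratio $\theta$, the price is $2\theta\sqrt{T/\pi}/\alpha$. By comparison, access to the market is worth $\theta^2T/(2\alpha)$ to an unconstrained exponential investor without a claim. The price is asymptotically the least possible. When news arrives on a fixed number of dates, as in \cite{LXZ23}, it is the least possible up to a logarithmic term in every market that we consider (Theorem \ref{sharp}). We also show that the robust value is given, up to a shift of $\Gamma/\alpha$ in the endowment, by a dynamic form of expected shortfall (Theorem \ref{value}).

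The main tool is a coupling that joins any prescribed distortion of the claim to a market which looks risk neutral. To prove universality, we take an arbitrary joint model and regard its \emph{market} as part of the \emph{claim}. The coupling then yields a second model, in which no portfolio does better than the lookback option did in the first.

The same idea applies to ruin. When insurance claims are independent of the stock, optimal investment \cite{HP00} improves the Lundberg exponent \cite{GGS03}. For regularly varying claims, it reduces the ruin probability from the order of the integrated tail to the order of the tail \cite{GG02,S05}. We solve the corresponding asymptotic problems under unknown dependence, for compound Poisson claims and a Black--Scholes market with zero interest. The Lundberg exponent now improves only if the Sharpe ratio exceeds a threshold (Theorem \ref{light}). For heavy tails that satisfy a regularity condition, investing is asymptotically equivalent to cutting the horizon at $2\theta^{-2}\log(1/\oF(x))$ (Theorem \ref{heavy}). This produces an extra logarithm for Pareto claims, and a phase transition at shape $1/2$ for Weibull claims.

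Several ingredients are borrowed. The restriction on nature is the immersion property of \cite{BY78}, called causality in optimal transport \cite{L18,ABZ20}. The accept-or-resample step in our coupling is modeled on maximal coupling \cite{T00}. The idea of pricing one strategy that competes with a whole family comes from Cover \cite{C91} and Ordentlich and Cover \cite{OC98}, whose family consists of constant rebalanced portfolios. The random perturbation in our payoff resembles that of \cite{KV05}.

Section \ref{secpf} sets up the problem, and Section \ref{secadv} constructs the coupling. Section \ref{secsol} contains the results on utility, and Section \ref{secruin} those on ruin. Section \ref{conclude} discusses indifference prices and the limits of the results.

\section{Problem Formulation}\label{secpf}

Fix $T>0$. Let $W$ be an $m$-dimensional Brownian motion under $\bp$, with augmented filtration $\{\BF_t\}$. We keep the symbols $\bp$ and $\E$ when the space is enlarged by independent random variables. For a path $y$, we write $y^t$ for its restriction to $[0,t]$.

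\subsection{Financial Market Model}

The interest rate $r$, the volatility matrix $\sigma$ and the market price of risk $\theta$ are progressively measurable functionals of $W$. We assume that $r$ is bounded, $\sigma$ is invertible, $\int_0^T|\theta|^2\dd t<\infty$ a.s., and the stochastic exponential of $-\int\theta^\tr\dd W$ is a martingale. Holding the amounts $\pi$ in the stocks generates the wealth
\[
\dd X^\pi(t)=\big[r(t)X^\pi(t)+\pi(t)^\tr\sigma(t)\theta(t)\big]\dd t+\pi(t)^\tr\sigma(t)\dd W(t).
\]
Put
\[
\varrho(t)=\exp\Big(-\int_0^t\big(r+\tfrac12|\theta|^2\big)\dd s-\int_0^t\theta^\tr\dd W\Big),\qquad \rho=\varrho(T).
\]
Then $\varrho X^\pi$ is a local martingale. Every $\BF_T$-measurable $X\geq0$ with $\E[\rho X]<\infty$ can be replicated from the capital $\E[\rho X]$ with nonnegative wealth; see \cite{KS98}. We call such an $X$ a \emph{market payoff}.

Endowments and prices are measured in zero-coupon bonds maturing at $T$. Thus an endowment $x$ means $X^\pi(0)=x\E[\rho]$, and the price of $X$ is $\EQ[X]$, where $\mathrm{d}\bq/\mathrm{d}\bp=\rho/\E[\rho]$. Define the continuous processes
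\[
Z_t=\frac{\E[\rho\mid\BF_t]}{\E[\rho]},\qquad L_t=\log Z_t,
\]
and let $K_t=\EQ[L_t]$, the relative entropy of $\bq$ with respect to $\bp$ on $\BF_t$.

\begin{assumption}\label{entropy}
$\E[\rho\log^+\rho]<\infty$.
\end{assumption}

This gives $\EQ[\|L\|]<\infty$, where $\|L\|=\max_t|L_t|$. Indeed, $\bq(\min L\leq -y)\leq e^{-y}$ because $1/Z$ is a $\bq$-martingale. Optional stopping gives $\bq(\max Z\geq z)=z\bp(\max Z\geq z)$ for $z\geq1$. Hence $\EQ[\max L]=\E[\max Z]-1$, which is finite by Doob's inequality. In particular, $K$ is continuous.

\subsection{Investment Problem}

A \emph{claim} is a pair $(\mu,\pr)$. Here $\mu$ is the law of a c\`adl\`ag process $Y$ in some $\R^d$ with $Y_0=0$, and $\pr=\pr(Y)$ is a real Borel functional. The investor observes $Y$ as time passes and receives $\pr$ at $T$.

We let $\dates$ denote either $[0,T]$ or a finite set $\{0=t_0<\dots<t_n=T\}$. Every claim \emph{has news dates} $[0,T]$. It has the finite set $\dates$ of news dates if $Y$ is a.s.\ constant on each $[t_{k-1},t_k)$.

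\begin{definition}
A \emph{model} is a joint law $\M$ of $(W,Y)$ under which $W$ is a Brownian motion, $Y$ has law $\mu$, and $(W_s-W_t)_{s\geq t}$ is independent of $(W^t,Y^t)$ for every $t$. A \emph{portfolio} is a progressively measurable functional $\pi$ of $(W,Y)$. It is \emph{admissible in} $\M$ if $\int_0^T|\sigma^\tr\pi|^2\dd t<\infty$ and $X^\pi\geq0$, $\M$-a.s.
\end{definition}

In every model, $W$ is a Brownian motion and $Z$ is a martingale in the joint filtration. The past of the market may influence the future of the claim in any way compatible with $\mu$.

\begin{assumption}\label{utility}
There is a given $\alpha>0$ such that the utility function $u:\R\to(-\infty,0]$ is concave and
\begin{equation}\label{shift}
u(y+z)\geq e^{-\alpha z}u(y),\qquad y\in\R,\ z\geq0.
\end{equation}
\end{assumption}

Assumptions \ref{entropy} and \ref{utility} are in force in Sections \ref{secadv} and \ref{secsol}.

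\begin{remark}
Suppose $u'>0$ and $-u''/u'\geq\alpha$. Then $u'(y+z)\leq e^{-\alpha z}u'(y)$, so $u$ is bounded above. After normalizing $u(\infty)=0$, integration gives \eqref{shift}. Thus the assumption covers every utility with absolute risk aversion at least $\alpha$. It excludes power utility.
\end{remark}

For an endowment $x\geq0$, define
\[
V(x)=\sup_\pi\inf_\M\E^\M\big[u(X^\pi(T)+\pr)\big],\qquad
\oV(x)=\inf_\M\sup_\pi\E^\M\big[u(X^\pi(T)+\pr)\big].
\]
In $V$ the portfolio must be admissible in every model. In $\oV$ the investor is told $\M$, and her portfolio need only be admissible in $\M$. Clearly $V\leq\oV$; the value $-\infty$ is allowed. For a market payoff $X$, let
\[
J(X)=\inf_\M\E^\M\big[u(X+\pr)\big].
\]
Replication gives $J(X)\leq V(x)$ whenever $\EQ[X]\leq x$.

If $Y_t=\pr\ind_{\{t=T\}}$, then every coupling of $W$ and $\pr$ is a model, and $V$ is the value function of \cite{LXZ23}. That problem therefore corresponds to $\dates=\{0,T\}$.

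\section{Construction of Adverse Models}\label{secadv}

Fix a claim and a partition $0=t_0<\dots<t_n=T$. Set $s_0=0$ and $s_k=t_{k-1}$ for $k\geq1$. If the claim has news dates $\{t_0,\dots,t_n\}$, we may instead set $s_k=t_k$. Let $\nu\ll\mu$ be a probability measure, and let
\[
N_k=\E^\mu\Big[\frac{\mathrm{d}\nu}{\mathrm{d}\mu}\;\Big|\;Y^{t_k}\Big].
\]

\subsection{A coupling lemma}

Nature draws a scenario for the claim from $\nu$. It follows this scenario as long as the market has been bad enough, and it restores the law $\mu$ on the remaining paths.

\begin{lemma}\label{coupling}
On an enlarged space there are processes $\tY$ and $Y$ and an event $A$ such that:
\begin{enumerate}
\item $\tY$ has law $\nu$ and is independent of $W$;
\item the law of $(W,Y)$ is a model;
\item $Y=\tY$ on $A$, and $\displaystyle\bp(A\mid W,\tY)=\min_{0\leq k\leq n}\frac{Z_{s_k}}{N_k(\tY)}>0$.
\end{enumerate}
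\end{lemma}

\begin{proof}
Take $\tY$ with law $\nu$ and uniform variables $U,U_1,\dots,U_n$, all independent of each other and of $W$. With the convention $1/0=\infty$, put
\[
D_k(y)=\min_{0\leq j\leq k}\frac{Z_{s_j}}{N_j(y)},\qquad A_k=\{U\leq D_k(\tY)\},\qquad A=A_n.
\]
The events $A_k$ decrease, and $D_0=1$. Let $\mu_k$ be the law of $Y^{t_k}$ under $\mu$, and set
\[
a_k(y)=N_k(y)\E[D_k(y)],\qquad b_k=\E^\mu[a_k\mid Y^{t_{k-1}}].
\]
Then $0\leq a_k\leq\E[Z_{s_k}]=1$, and
\begin{equation}\label{alive}
\bp(A_k,\ \tY^{t_k}\in\cdot\,)=a_k\mu_k,\qquad \bp(A_k,\ \tY^{t_{k-1}}\in\cdot\,)=b_k\mu_{k-1}.
\end{equation}

We construct $Y^{t_k}$ inductively so that it has law $\mu_k$ and equals $\tY^{t_k}$ on $A_k$. Start from $Y_0=0$, and suppose that $Y^{t_{k-1}}$ is given. On $A_k\subseteq A_{k-1}$, set $Y^{t_k}=\tY^{t_k}$. By \eqref{alive} and the induction hypothesis,
\[
\bp(A_k^c,\ Y^{t_{k-1}}\in\cdot\,)=(1-b_k)\mu_{k-1}.
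\]
In particular $b_k(Y)<1$ a.s.\ on $A_k^c$. On that event, use $U_k$ to extend the path according to the probability kernel
\[
\frac{1-a_k(y)}{1-b_k(y)}\,\mu_k(\mathrm{d}y\mid Y^{t_{k-1}}).
\]
Since $a_k=1$ a.s.\ on $\{b_k=1\}$, we get $\bp(A_k^c,\ Y^{t_k}\in\cdot\,)=(1-a_k)\mu_k$. Adding \eqref{alive} completes the induction, and proves statements 1 and 3.

The path $Y^{t_k}$ is a function of $W^{s_k}$ and the auxiliary variables $\tY,U,U_1,\dots,U_n$. For either choice of the $s_k$, it follows that $Y^t$ is a.s.\ a function of $W^t$ and the auxiliary variables, for every $t$. This proves statement 2.
\end{proof}

\begin{remark}\label{transfer}
By statement 3, an event determined by $(W,\tY)$ is null as soon as its intersection with $A$ is null. So if $\sigma^\tr\pi(W,Y)$ is a.s.\ square integrable in time, then so is $\sigma^\tr\pi(W,\tY)$. Both integrands are adapted to the filtration of $W$ enlarged at time $0$ by the auxiliary variables. By the local character of the stochastic integral, the two wealth processes agree on $A$. If the first is a.s.\ nonnegative, so is the second.
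\end{remark}

\subsection{An upper bound on the value}

For a claim path $y$, define the $\BF_T$-measurable weight
\begin{equation}\label{weight}
w(y)=\min_{0\leq k\leq n}\frac{N_n(y)}{N_k(y)}\,\frac{Z_{s_k}}{Z_T},
\end{equation}
with $w(y)=0$ if $N_n(y)=0$.

\begin{proposition}\label{dual}
Let $\xi(y)\geq0$ and $\Delta(W,y)\geq0$ be measurable, with $\xi e^{-\Delta}\leq w$ a.s.\ and $\delta(y):=\EQ[\Delta(W,y)]<\infty$. Then
\[
\oV(x)\leq\E^\mu\big[\xi\,u(x+\pr+\delta/\alpha)\big],\qquad x\geq0.
\]
\end{proposition}

\begin{proof}
Take the model of Lemma \ref{coupling} and a portfolio $\pi$ admissible in it. By Remark \ref{transfer}, $\pi(W,\tY)$ generates a nonnegative wealth process. Write its terminal value as $G(W,\tY)$. The deflated wealth is a nonnegative local martingale in the filtration of $W$ enlarged at time $0$ by $\tY$. Hence $\EQ[G(W,y)]\leq x$ for $\nu$-a.e.\ $y$. Note that $\xi=0$ $\mu$-a.s.\ on $\{N_n=0\}$.

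Using $u\leq0$, then \eqref{shift}, and then Jensen's inequality, we obtain
\begin{align*}
\E\big[u(X^\pi(T)+\pr(Y))\big]
&\leq\E\big[\ind_A\,u(G(W,\tY)+\pr(\tY))\big]\\
&=\int\EQ\big[w(y)\,u(G(W,y)+\pr(y))\big]\,\mu(\mathrm{d}y)\\
&\leq\int\xi(y)\,\EQ\big[u\big(G(W,y)+\pr(y)+\Delta(W,y)/\alpha\big)\big]\,\mu(\mathrm{d}y)\\
&\leq\int\xi(y)\,u\big(x+\pr(y)+\delta(y)/\alpha\big)\,\mu(\mathrm{d}y).\qedhere
\end{align*}
\end{proof}

\section{Solution}\label{secsol}

\subsection{A universal payoff}

Let $L'$ be independent of everything else and have the law of $L$ under $\bq$. Write $\E'$ for integration over $L'$ alone. Define
\begin{equation}\label{xstar}
X^*=\frac1\alpha\,\E'\Big[\max_{t\in\dates}\big\{(L'_T-L'_t)-(L_T-L_t)\big\}\Big],\qquad
\Gamma=\EQ\E'\Big[\max_{t\in\dates}(L_t-L'_t)\Big].
\end{equation}
Taking $t=T$ shows that $X^*\geq0$. Since $L_T$ and $L'_T$ have the same mean, $\EQ[X^*]=\Gamma/\alpha<\infty$. The payoff $X^*$ depends only on the market, $\alpha$ and $\dates$.

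\begin{theorem}[Universal payoff]\label{universal}
Suppose Assumption \ref{entropy} holds. For every claim with news dates $\dates$, every utility satisfying Assumption \ref{utility} and every $x\geq0$,
\[
V(x)\leq\oV(x)\leq J(x+X^*)\leq V(x+\Gamma/\alpha).
\]
\end{theorem}

\begin{proof}
Only the middle inequality needs proof. Fix a model $\M$. If $\dates=[0,T]$, let $\widehat L=L$ and take any partition, with $s_k=t_{k-1}$. If $\dates$ is finite, let $\widehat L$ be the step process that samples $L$ on $\dates$, and take the partition $\dates$ with $s_k=t_k$.

Let $\widehat\mu$ be the law of $(Y,\widehat L)$ under $\M$. We regard $(\widehat\mu,\pr)$ as a new claim, to be coupled with a new copy of the market. Every model for the new claim projects to a model for the old one, and every portfolio for the old claim is a portfolio for the new one. So $\oV(x)$ is at most the corresponding value for the new claim.

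Apply Proposition \ref{dual} to the new claim with $\mathrm{d}\nu/\mathrm{d}\widehat\mu=\exp(\widehat L_T)$. As $Z$ is a martingale in the joint filtration under $\M$, we have $N_k=\exp(\widehat L_{t_k})$. By \eqref{weight}, we may take $\xi=1$ and
\[
\Delta=\Big(\max_{0\leq k\leq n}\big\{(L'_T-L'_{s_k})-(\widehat L_T-\widehat L_{t_k})\big\}\Big)^+,
\]
where $L'$ denotes the logarithmic density of the new market. This gives
\begin{equation}\label{steal}
\oV(x)\leq\E^\M\big[u(x+\pr+\E'[\Delta]/\alpha)\big].
\end{equation}
If $\dates$ is finite, then $\E'[\Delta]/\alpha=X^*$. If $\dates=[0,T]$, let the mesh tend to zero. The paths are uniformly continuous and $\Delta\leq2\|L'\|+2\|L\|$, so $\E'[\Delta]/\alpha\to X^*$ a.s. As $u$ is continuous and nonpositive, Fatou's lemma applies to \eqref{steal}. In both cases $\oV(x)\leq\E^\M[u(x+X^*+\pr)]$. Now take the infimum over $\M$.
\end{proof}

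Suppose that $r$ and $\theta$ are deterministic, and put $\Theta_t=\int_0^t|\theta|^2\dd s$. Then
\begin{equation}\label{gauss}
L_t=\tfrac12\Theta_t-\int_0^t\theta^\tr\dd B,
\end{equation}
where $B=W+\int\theta\dd s$ is a $\bq$-Brownian motion. So $L-L'$ is a Brownian motion run on the clock $2\Theta_t$, and
\[
\Gamma=2\sqrt{\Theta_T/\pi}\quad\text{if }\dates=[0,T],\qquad\qquad
\Gamma=\sqrt{\Theta_T/\pi}\quad\text{if }\dates=\{0,T\}.
\]

\subsection{Sharpness}

Let $\mathscr X_x$ be the set of market payoffs $X$ such that $J(X)\geq V(x)$ for every claim with news dates $\dates$ and every utility satisfying Assumption \ref{utility}. The least extra capital that compensates for ignorance of the claim and the utility is
\[
\mathcal C(\dates)=\sup_{x\geq0}\ \inf_{X\in\mathscr X_x}\big(\EQ[X]-x\big).
\]

\begin{theorem}[Cost of universality]\label{sharp}
Suppose Assumption \ref{entropy} holds.
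\begin{enumerate}
\item If $\dates=\{t_0,\dots,t_n\}$, then
\[
\Gamma-n\big(4+\log(4\Gamma+3)\big)\leq\alpha\,\mathcal C(\dates)\leq\Gamma.
\]
\item If $r$ and $\theta$ are deterministic, then, as $\Theta_T\to\infty$,
\[
\alpha\,\mathcal C([0,T])=2\sqrt{\Theta_T/\pi}-O\big(\Theta_T^{1/3}\log\Theta_T\big).
\]
\end{enumerate}
The lower bounds remain true if only $u(y)=-e^{-\alpha y}$ and claims with at most two values are used in the definition of $\mathscr X_x$.
\end{theorem}

\begin{proof}
The upper bounds follow from Theorem \ref{universal}. For the lower bound in statement 1, let $u(y)=-e^{-\alpha y}$. Fix integers $c=(c_0,\dots,c_n)$ with $c_0=0$, and a number $M>0$. Let $\mu_c$ be the law under $\bp$ of
\begin{equation}\label{testclaim}
Y_t=\ind\{L_{t_k}<c_k\text{ for some }t_k\leq t\},
\end{equation}
and let $\pr=MY_T$. By Markov's inequality, $\mu_c(Y_{t_k}=0)\leq e^{-c_k}$.

We first bound $V(x)$ from below for this claim. Put $G_c=\max_k(L_T-L_{t_k}+c_k)$. In every model,
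\[
\E^\M\big[e^{G_c}\ind_{\{Y_T=0\}}\big]\leq\sum_{k=0}^ne^{c_k}\,\E^\M\Big[\frac{Z_T}{Z_{t_k}}\ind_{\{Y_{t_k}=0\}}\Big]\leq n+1.
\]
Consider the market payoff $X_c=\big(x+(\EQ[G_c]-G_c-1)/\alpha\big)^+$. We have $|G_c-\EQ[G_c]|\leq2\|L\|+2\EQ\|L\|$. Hence there is $x_0$, independent of $c$, such that $\EQ[X_c]\leq x$ for all $x\geq x_0$. For such $x$,
\begin{equation}\label{tailored}
-V(x)\leq-J(X_c)\leq(n+1)\exp\big(1-\alpha x-\EQ[G_c]\big)+e^{-\alpha M}.
\end{equation}

Next let $X\in\mathscr X_x$, and let $E_c=\{\lfloor L_{t_k}\rfloor=c_k\text{ for all }k\}$. Formula \eqref{testclaim} itself defines a model, and $\pr=0$ on $E_c$ in this model. If $\bq(E_c)>0$, Jensen's inequality gives
\[
-J(X)\geq\EQ\big[e^{-\alpha X-L_T}\ind_{E_c}\big]\geq\bq(E_c)\exp\big(-\EQ[\alpha X+L_T\mid E_c]\big).
\]
Compare this with \eqref{tailored}, let $M\to\infty$ and take logarithms:
\[
\EQ[\alpha X+L_T\mid E_c]-\alpha x\geq\EQ[G_c]+\log\bq(E_c)-1-\log(n+1).
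\]
We average over $c$ with the weights $\bq(E_c)$. Since
\[
\sum_c\bq(E_c)\,\EQ[G_c]=K_T+\EQ\E'\Big[\max_k\big(\lfloor L_{t_k}\rfloor-L'_{t_k}\big)\Big]\geq K_T+\Gamma-1,
\]
the result is
\begin{equation}\label{averaged}
\alpha\big(\EQ[X]-x\big)\geq\Gamma-2-\log(n+1)-\mathrm{Ent},
\end{equation}
where $\mathrm{Ent}$ is the Shannon entropy of $(\lfloor L_{t_1}\rfloor,\dots,\lfloor L_{t_n}\rfloor)$ under $\bq$.

By symmetry, $\EQ\E'|L_{t_k}-L'_{t_k}|\leq2\Gamma$. So there is an integer $i_k$ with $\EQ|\lfloor L_{t_k}\rfloor-i_k|\leq v:=2\Gamma+1$. Compare the law of $\lfloor L_{t_k}\rfloor$ with the law on the integers proportional to $e^{-|i-i_k|/v}$. Gibbs' inequality shows that its entropy is at most $1+\log(1+2v)$. Therefore $\mathrm{Ent}\leq n(1+\log(4\Gamma+3))$. As $2+\log(n+1)\leq3n$, statement 1 follows from \eqref{averaged}.

For statement 2, choose a finite $\dates$ with $\Theta_{t_k}=k\Theta_T/n$. Clearly $\mathcal C([0,T])\geq\mathcal C(\dates)$. For an integrable random walk $S$ with $S_0=0$, one has $\E[\max_{k\leq n}S_k]=\sum_{k=1}^n\E[S_k^+]/k$; see \cite{S56}. So the constant $\Gamma$ of this $\dates$ is
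\[
\sqrt{\frac{\Theta_T}{\pi n}}\sum_{k=1}^nk^{-1/2}\geq2\sqrt{\Theta_T/\pi}\,\big(1-n^{-1/2}\big).
\]
Apply statement 1 with $n=\lceil\Theta_T^{1/3}\rceil$.
\end{proof}

For the problem of \cite{LXZ23} we have $n=1$, and $\Gamma$ is half the Gini mean difference of $\log\rho$ under $\bq$.

\subsection{The value and the portfolio}

Let $\Xi$ be the set of Borel functionals $\xi(Y)\geq0$ such that
\[
\E^\mu[\xi\mid Y^t]\leq e^{-(K_T-K_t)}\quad\text{a.s., for every }t\in\dates,
\]
and define
\[
\mathcal U(x)=\inf_{\xi\in\Xi}\E^\mu\big[\xi\,u(x+\pr)\big].
\]
This is a linear program on the path space of the claim. It involves no portfolios and no couplings, and the market enters only through the deterministic function $K$.

\begin{theorem}[Value]\label{value}
Under Assumptions \ref{entropy} and \ref{utility}, for every claim with news dates $\dates$ and every $x\geq\Gamma/\alpha$,
\[
\mathcal U(x-\Gamma/\alpha)\leq V(x)\leq\oV(x)\leq\mathcal U(x+\Gamma/\alpha).
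\]
\end{theorem}

\begin{proof}
By \eqref{xstar}, $e^{-\alpha X^*}\leq e^{-(K_T-K_t)}Z_T/Z_t$ for every $t\in\dates$. So in any model $\M$, the functional $\xi=\E^\M[e^{-\alpha X^*}\mid Y]$ belongs to $\Xi$. With $x'=x-\Gamma/\alpha$, inequality \eqref{shift} gives
\[
\E^\M[u(x'+X^*+\pr)]\geq\E^\mu[\xi\,u(x'+\pr)]\geq\mathcal U(x').
\]
As $x'+X^*$ has price $x$, the first inequality follows.

For the last inequality, let $\xi\in\Xi$ with $\E^\mu[\xi]>0$; the case $\xi=0$ is trivial. Take partitions as in the proof of Theorem \ref{universal}, and let $\mathrm{d}\nu/\mathrm{d}\mu=\xi/\E^\mu[\xi]$. Then $N_n/N_k\geq\xi\exp(K_T-K_{t_k})$ on $\{\xi>0\}$. So Proposition \ref{dual} applies with this $\xi$ and
\[
\Delta=\Big(\max_k\big\{(L_T-L_{s_k})-(K_T-K_{t_k})\big\}\Big)^+.
\]
The number $\EQ[\Delta]$ equals, or converges as the mesh vanishes to, $\EQ[\max_{t\in\dates}(K_t-L_t)]$. This is at most $\Gamma$ by Jensen's inequality. Fatou's lemma yields $\oV(x)\leq\E^\mu[\xi\,u(x+\Gamma/\alpha+\pr)]$.
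\end{proof}

For example, suppose the claim is revealed all at once at a date $t\in(0,T]$, and let $Q_\pr$ be its quantile function. With $\dates=\{0,t,T\}$,
\[
\mathcal U(x)=e^{-(K_T-K_t)}\int_0^{\exp(-K_t)}u\big(x+Q_\pr(p)\big)\dd p.
\]
Trading before the claim is revealed thus removes all but its worst outcomes from the objective. Trading afterwards scales down the disutility of those that remain.

The portfolio that replicates $X^*$ has a simple form when the coefficients are deterministic.

\begin{theorem}[Universal portfolio]\label{portfolio}
Suppose that $r$ and $\theta$ are deterministic and $\theta\neq0$ a.e. Let $\tau$ be the a.s.\ unique maximizer of $L_t-L'_t$ over $t\in\dates$. Then $x+X^*$ is replicated by
\[
\pi^*(t)=\phi(t)\,\frac1\alpha\,e^{-\int_t^Tr\dd s}\big(\sigma(t)^\tr\big)^{-1}\theta(t),\qquad
\phi(t)=\EQ\big[\E'[\ind_{\{\tau<t\}}]\bigm|\BF_t\big]\in[0,1].
\]
\end{theorem}

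\begin{proof}
We have $\alpha X^*=K_T-L_T+\E'[\max_{t\in\dates}(L_t-L'_t)]$. If $\dates$ is finite, the last term is a $C^1$ function of $(L_{t_1},\dots,L_{t_n})$ with partial derivatives $\E'[\ind_{\{\tau=t_k\}}]$. By \eqref{gauss}, the Malliavin derivative of $\alpha X^*$ with respect to $B$ at time $t$ is then $\theta(t)\E'[\ind_{\{\tau<t\}}]$. The Clark--Ocone formula \cite{N06} gives
\begin{equation}\label{clark}
\alpha X^*=\Gamma+\int_0^T\phi(t)\theta(t)^\tr\dd B(t).
\end{equation}
If $\dates=[0,T]$, use dyadic partitions. The payoffs converge in $L^2(\bq)$, and the maximizers converge a.s.\ to $\tau$. So \eqref{clark} persists, by dominated convergence and the It\^o isometry. Finally, compare \eqref{clark} with $\mathrm{d}\big(e^{\int_t^Tr\dd s}X^\pi(t)\big)=e^{\int_t^Tr\dd s}\pi^\tr\sigma\dd B$.
\end{proof}

The investor thus holds Merton's portfolio, multiplied by the risk-neutral probability that a randomly perturbed best date for entering the market has already passed. For $\dates=\{0,T\}$, with $\Phi$ the standard normal distribution function,
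\[
\phi(t)=\Phi\bigg(\frac{\int_0^t\theta^\tr\dd B}{\sqrt{2\Theta_T-\Theta_t}}\bigg).
\]

\section{The Case of an Insurer Facing Ruin}\label{secruin}

We now take an infinite horizon, one stock with $\sigma=1$, $r=0$ and a constant $\theta>0$. Put
\[
\kappa=\theta^2/2,\qquad B_t=W_t+\theta t,\qquad Z_t=e^{\kappa t-\theta B_t}.
\]
On any finite horizon $T$, the measure $\bq$ has density $Z_T$. The claim process is
\[
Y_t=ct-\sum_{i=1}^{\Pi_t}C_i,
\]
where $\Pi$ is a Poisson process with rate $\lambda>0$, and the $C_i>0$ are i.i.d.\ and independent of $\Pi$, with distribution $F$ and tail $\oF$. We assume that the profit rate $g=c-\lambda\E[C_1]$ is positive.

Models are defined as before. A portfolio is now admissible in a model if it is a.s.\ locally square integrable. The surplus is $R_t=x+Y_t+\int_0^t\pi\dd B$, and ruin is the event that $R_t<0$ for some $t$. Define
\[
\psi(x)=\inf_\pi\sup_\M\M(\text{ruin}),\qquad
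\upsi(x)=\sup_\M\inf_\pi\M(\text{ruin})\leq\psi(x).
\]

\subsection{Light tails}

Let $\Lambda(s)=\lambda(\E[e^{sC_1}]-1)-cs$, so that $\E[e^{-sY_t}]=e^{t\Lambda(s)}$.

\begin{theorem}[Robust Lundberg exponent]\label{light}
Suppose $\Lambda(s)<\infty$ for some $s>0$, and let
\[
\gamma=\sup\Big\{\frac{\kappa s}{\kappa+\Lambda(s)^+}:\ s>0,\ \Lambda(s)<\infty\Big\}.
\]
Then $\psi(x)\leq2e^{-\gamma x}$ for all $x\geq0$, and
\[
\lim_{x\to\infty}\frac{\log\psi(x)}x=\lim_{x\to\infty}\frac{\log\upsi(x)}x=-\gamma.
\]
\end{theorem}

\begin{proof}
Since $\Lambda(s)/s\to\infty$, we have $0<\gamma<\infty$.

\emph{Upper bound.} Fix $s>0$ with $\Lambda(s)<\infty$. Write $\ell=\Lambda(s)^+$ and $\gamma_s=\kappa s/(\kappa+\ell)$. Apply the maximal inequality to the supermartingales $e^{-sY_t-\ell t}$ and $Z_t$, each in its own filtration. In every model, outside an event of probability at most $2e^{-\gamma_sx}$,
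\[
sY_t\geq-\gamma_sx-\ell t\quad\text{and}\quad\theta B_t\geq\kappa t-\gamma_sx\qquad\text{for all }t.
\]
For the constant portfolio $\pi=\theta\ell/(\kappa s)$, these give $R_t\geq x-\gamma_sx(\kappa+\ell)/(\kappa s)=0$. Now optimize over $s$.

\emph{Lower bound.} The convex function $I(y)=\sup_{s\geq0}(sy-\Lambda(s))$ is finite on $\R$. Fix $\gamma'>\gamma$. We claim that there is $y>0$ with
\begin{equation}\label{slope}
\max\{I(y),\kappa\}<\gamma'y.
\end{equation}
Otherwise $I(y)\geq\gamma'y$ for all $y\geq\kappa/\gamma'$. By the Lagrange multiplier theorem, there would be $\beta\geq0$ with $I(y)-\gamma'y\geq\beta(y-\kappa/\gamma')$ for all $y\in\R$. Convex duality would give $\Lambda(s)\leq\beta\kappa/\gamma'$ at $s=\gamma'+\beta$. Then $\gamma_s\geq\gamma'$, a contradiction.

Cram\'er's theorem \cite[Corollary 2.2.19]{DZ98} says that $b^{-1}\log\mu(Y_b\leq-yb)\to-I(y)$ as the integer $b$ tends to infinity. So we can fix $b$ with $q:=\mu(Y_b\leq-yb)\geq e^{-\gamma'yb}$. Given $\ep>0$ and $x\geq1$, let
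\[
n=\lceil(1+\ep)x/(yb)\rceil,\qquad t_k=kb,\qquad T=nb.
\]
Let $\nu$ be $\mu$ conditioned on $Y_{t_k}-Y_{t_{k-1}}\leq-yb$ for all $k\leq n$. Then $N_k=q^{-k}$, $\nu$-a.s. Take the model of Lemma \ref{coupling}, continued after $T$ with independent increments. By \eqref{slope},
\begin{equation}\label{ruinweight}
\frac{\bp(A\mid W,\tY)}{Z_T}=\min_k q^k\frac{Z_{s_k}}{Z_T}\geq\exp\Big(-\gamma'y(n+1)b-2\theta\max_{t\leq T}|B_t|\Big).
\end{equation}

Let $\pi$ be admissible in this model, and let $\widetilde R$ be the surplus on $[0,T]$ generated by $\tY$ and $\pi(W,\tY)$. By Remark \ref{transfer}, it is well defined and equals $R$ on $A$. Its trading gain, stopped at ruin, is a continuous $\bq$-local martingale bounded below by $-x-cT$, hence a supermartingale. Survival until $T$ requires a gain of at least $\ep x$. So
\[
\bq(\widetilde R\geq0\text{ on }[0,T])\leq\frac{x+cT}{x+cT+\ep x}\leq1-2\delta,
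\]
where $\delta>0$ depends on neither $x$ nor $\pi$. Choose $C$ such that $\bq(\max_{t\leq T}|B_t|>C\sqrt T)\leq\delta$. Then \eqref{ruinweight} gives
\[
\upsi(x)\geq\delta\exp\big(-\gamma'y(n+1)b-2\theta C\sqrt T\big).
\]
Hence $\liminf x^{-1}\log\upsi(x)\geq-(1+\ep)\gamma'$. Let $\ep\downarrow0$ and $\gamma'\downarrow\gamma$.
\end{proof}

Suppose that the classical exponent $\gamma_0>0$, defined by $\Lambda(\gamma_0)=0$, exists and that $\Lambda$ is finite near it. By convexity of $\Lambda$,
\[
\gamma>\gamma_0\quad\text{if and only if}\quad\theta^2/2>\gamma_0\Lambda'(\gamma_0).
\]
Under independence, every $\theta>0$ improves the exponent \cite{GGS03}.

\subsection{Heavy tails}

\begin{assumption}\label{tail}
The distribution $F$ is strong subexponential, that is, $\int_0^x\oF(x-y)\oF(y)\dd y\sim2\E[C_1]\oF(x)$. Moreover $\oF\sim f:=e^{-H}$, where $H$ is concave and $C^2$ on $[0,\infty)$, $h:=H'>0$, and $\limsup_{x\to\infty}(1/h)'(x)<1$.
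\end{assumption}

This covers the Pareto distributions with finite mean, the lognormal distributions, and the Weibull distributions with shape less than $1$. Put
\[
\Psi(x,t)=\lambda\int_0^tf(x+gs)\dd s.
\]
For strong subexponential claims, \cite[Theorem 3]{K18} gives the finite-horizon ruin probability without investment:
\begin{equation}\label{korshunov}
\mu\Big(\inf_{s\leq t}Y_s<-x\Big)\sim\Psi(x,t)\quad\text{as }x\to\infty,\text{ uniformly in }t>0.
\end{equation}

\begin{theorem}[Heavy-tailed asymptotics]\label{heavy}
Under Assumption \ref{tail}, as $x\to\infty$,
\[
\psi(x)\sim\upsi(x)\sim\lambda\int_0^{2\theta^{-2}\log(1/\oF(x))}\oF(x+gt)\dd t.
\]
\end{theorem}

\begin{proof}
Since $f$ decreases, $\Psi(x,kt)\leq k\Psi(x,t)$ for $k\geq1$. So the right-hand side is asymptotic to $\Psi_x:=\Psi(x,H(x)/\kappa)$. As $F$ is long-tailed and $H(x)\to\infty$, we have $f(x)=o(\Psi_x)$. Fix $\delta\in(0,1/2)$ and take $x$ large.

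\emph{Upper bound.} Let $a=1/h(x)$. Since $(1/h)'<1$ eventually, with a margin, we have $a\leq x$, $h(x-\delta a)\leq2/a$, and $h(x+y)\geq1/(a+y)$ for $y\geq0$. Integrating,
\begin{equation}\label{regular}
f(z-\delta a)\leq e^{2\delta}f(z)\quad(z\geq x),\qquad f(x+va)\leq\frac{f(x)}{1+v}\quad(v\geq0).
\end{equation}
Let $S_t=\exp(\delta\theta B_t-\delta^2\kappa t)$. The portfolio $\pi(t)=\delta^2a\theta S_t$ has the trading gain $\delta a(S_t-1)$. Put $T=H(x)/((1-\delta)^2\kappa)$, and consider any model.

Ruin before $T$ requires $\inf_{s\leq T}Y_s<-(x-\delta a)$. By \eqref{korshunov} and \eqref{regular}, this has probability at most $(1+o(1))e^{2\delta}(1-\delta)^{-2}\Psi_x$.

Apply the maximal inequality to the martingale $\exp(-(1-\delta)\theta W_t-(1-\delta)^2\kappa t)$. Outside an event of probability at most $f(x)$, we have $W_t\geq-(1-\delta)\theta t$ for all $t\geq T$, and hence $S_t\geq e^{\delta^2\kappa t}$. Ruin during $[T+j,T+j+1]$ then requires
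\[
\inf_{s\leq T+j+1}Y_s<-(x+v_ja),\qquad v_j=\delta\big(e^{\delta^2\kappa(T+j)}-1\big).
\]
By \eqref{korshunov} and \eqref{regular}, the probabilities of these events add up to at most
\[
2\lambda f(x)\sum_{j\geq0}\frac{T+j+1}{1+v_j}=O(f(x)).
\]
The estimates do not depend on the model. Letting $x\to\infty$ and then $\delta\downarrow0$ gives $\limsup\psi(x)/\Psi_x\leq1$.

\emph{Lower bound.} We construct a model in which the market looks risk neutral up to the first large claim. Define the threshold $b$ by
\[
f(b)=2f(x)\big(1+xh(x)\big).
\]
By concavity, $xh(x)\leq H(x)-H(0)$. So $b<x$, $b\to\infty$ and $H(b)=H(x)-O(\log H(x))$. We shall use the inequality
\begin{equation}\label{tangent}
f(y\vee b)\geq f(z)+f'(z)(y-z),\qquad z\geq x,\ y\geq-x.
\end{equation}
For $y\geq b$ this is the convexity of $f$. For $y<b$, the right-hand side is at most $2(f(z)-zf'(z))$, which decreases in $z$ and equals $f(b)$ at $z=x$.

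Now put $T=(1-\delta)H(x)/\kappa$ and $\lambda_b=\lambda\oF(b)$, and note that $\lambda_bT\to0$. Let $U$ be an independent uniform variable, and set
\[
A_t=\min\Big\{\frac12,\ (1-\delta)\lambda_b\int_0^{t\wedge T}Z_s\dd s\Big\},\qquad\tau_1=\inf\{t:A_t\geq U\}.
\]
The time $\tau_1$ takes values in $[0,T]\cup\{\infty\}$. Its density on $[0,T]$ is at most $(1-\delta)\lambda_b$, and $\bp(\tau_1>T)\geq1-\lambda_bT\geq1-\delta$. So its hazard rate $q(t)$ is at most $\lambda_b$. Let $\tau_2$ be an independent time with hazard rate $\lambda_b-q(t)$. Then $\tau_1\wedge\tau_2$ is exponential with rate $\lambda_b$.

Let $Y^\circ$ be an independent copy of the claim process with all claims larger than $b$ deleted. Obtain $Y$ from $Y^\circ$ by inserting a large claim at $\tau_1\wedge\tau_2$, and further ones after independent exponential times with rate $\lambda_b$. Their sizes are independent, with law $F$ conditioned to exceed $b$. Then $Y$ has law $\mu$. Also $Y^t$ is a function of $W^t$ and variables independent of $W$, so we have defined a model.

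Let $\pi$ be admissible in this model. Since $\bp(\tau_1\wedge\tau_2>T\mid W,Y^\circ)>0$, the argument of Remark \ref{transfer} shows that $Y^\circ$ and $\pi(W,Y^\circ)$ generate a well-defined surplus on $[0,T]$. This surplus agrees with $R$ before the first large claim. Let $R^\circ$ denote it stopped at its ruin time, so that $R^\circ\geq-b\geq-x$. Under $\bq$, the process $Y^\circ$ keeps its law and its independence of $W$, and the stopped trading gain is a supermartingale, as before. Therefore
\[
\EQ[R^\circ_t]\leq x+g_bt,\qquad\text{where }g_b=\E[Y^\circ_1]\geq g\text{ and }g_b\to g.
\]
Taking $z=x+g_bt$ in \eqref{tangent} gives $\EQ[f(R^\circ_t\vee b)]\geq f(x+g_bt)$.

Ruin occurs if $\tau_1\leq T<\tau_2$ and the first large claim exceeds $R^\circ_{\tau_1}$. Hence
\begin{align*}
\bp(\text{ruin})&\geq\bp(\tau_2>T)\,\E\int_0^T\frac{\oF(R^\circ_t\vee b)}{\oF(b)}\dd A_t\\
&\geq(1-\delta)^3\lambda\int_0^T\EQ\big[f(R^\circ_t\vee b)\ind_{\{A_t<1/2\}}\big]\dd t\\
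&\geq(1-\delta)^3\lambda\int_0^Tf(x+g_bt)\dd t-\lambda Tf(b)\,\bq(A_T=1/2).
\end{align*}
The first term is at least $(1-\delta)^4(g/g_b)\Psi_x$. On $\{A_T=1/2\}$ we have $2\lambda_bT\max_{t\leq T}Z_t\geq1$. For large $x$ this forces $\theta\max_{t\leq T}(-B_t)\geq\delta H(x)/2$. As $\theta^2T\leq2H(x)$, the Gaussian maximal inequality gives $\bq(A_T=1/2)\leq e^{-\delta^2H(x)/16}$. The second term is therefore
\[
O\big(H(x)^2e^{-\delta^2H(x)/16}\big)f(x)=o(\Psi_x).
\]
The estimates do not depend on $\pi$. Letting $x\to\infty$ and then $\delta\downarrow0$ gives $\liminf\upsi(x)/\Psi_x\geq1$.
\end{proof}

If $H(x)h(x)\to0$, then $f(x+gt)\sim f(x)$ uniformly for $t\leq H(x)/\kappa$, and so
\[
\psi(x)\sim\frac{2\lambda}{\theta^2}\,\oF(x)\log\frac1{\oF(x)}.
\]
This applies to Pareto and lognormal claims. For Pareto claims, the minimal ruin probability under independence is of order $\oF(x)$ \cite{S05}, while the ruin probability without investment is of order $x\oF(x)$. Unknown dependence thus costs a logarithmic factor.

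For Weibull claims with $\oF(x)=\exp(-x^\beta)$, we have $Hh=\beta x^{2\beta-1}$ for large $x$. Let $\psi_0(x)\sim\Psi(x,\infty)$ be the ruin probability without investment. The substitution $v=gth(x)$ and dominated convergence give
\[
\lim_{x\to\infty}\frac{\psi(x)}{\psi_0(x)}=
\begin{cases}
0,&0<\beta<1/2,\\
1-e^{-g/\theta^2},&\beta=1/2,\\
1,&1/2<\beta<1.
\end{cases}
\]
For $1/2<\beta<1$ the stock is asymptotically useless to the insurer, however large its Sharpe ratio.

\section{Concluding Remarks}\label{conclude}

For an investor whose risk aversion is at least $\alpha$, the extra capital $\Gamma/\alpha$ replaces all information about an intractable claim as far as trading is concerned. The \emph{price} of the claim still depends on its law and on the timing of its news, and Theorem \ref{value} quantifies this. Let $u(y)=-e^{-\alpha y}$, and let $p$ be an indifference price in the sense of \cite{LXZ23}: $V(x-p)$ equals the value of the endowment $x$ without the claim. Suppose that $x$ and $x-p$ are both at least $\Gamma/\alpha$. Applying Theorem \ref{value} to $\pr$ and to the zero claim gives
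\[
\Big|\,p+\frac1\alpha\log\sup_{\xi\in\Xi}\E^\mu\big[\xi\,e^{K_T-\alpha\pr}\big]\Big|\leq\frac{2\Gamma}\alpha.
\]

The results have limits. We have not computed the exact optimizer for a given claim process. Theorems \ref{universal} and \ref{value} hold at every horizon, but they are informative mainly when $\Gamma$ is small compared with $K_T$, as happens over long horizons with constant coefficients. They also use the completeness of the market and the lower bound on absolute risk aversion. Incomplete markets and power utility remain open.

\end{document}
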